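# Blinded for an Unknown Time: $T^{3/5}$ Regret under a Bounded Average

Claude

*Autonomous unpublished manuscript*

## Abstract

In the blinded bandit of Dekel, Hazan and Koren, each switch of arms costs one round of feedback, and the regret remains of order $\sqrt T$. We show that this guarantee fails when the blinding is short only on average. In our model, an oblivious adversary assigns to every round the duration of the blinding that a switch on that round would cause. Durations do not depend on the arms, and a new switch restarts the blinding. If the average duration is at most two, the minimax regret with $k$ arms is $\widetilde\Theta(k^{2/5}T^{3/5})$. More generally, for every $p>0$ we determine the minimax regret, up to logarithmic factors, under a known bound on the $p$-th moment of the durations. No finite moment suffices for $\sqrt T$ regret. In contrast, if each duration is announced after its round, whether or not the player switched, a bounded average suffices for $\widetilde O(\sqrt{kT})$ regret.

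## 1 Introduction

A player in the adversarial multi-armed bandit game [1] chooses one of $k$ arms on each of $T$ rounds and sees only the loss of that arm. Its regret against the best fixed arm can be held to order $\sqrt T$. Charging a unit of loss per switch raises this to $\widetilde\Theta(T^{2/3})$ [2], and the exact logarithmic factor is now known [5]. Dekel, Hazan and Koren [3] showed that charging a round of *feedback* per switch leaves the rate at $\sqrt T$. They called this game the *blinded bandit*, and noted that one could also consider a fixed number of blind rounds per switch.

Their motivating examples include users adjusting to an interface, sensors settling, and network protocols finding a transmission rate. In each of these, the recovery time varies, and one discovers it only by switching. We ask whether the $\sqrt T$ guarantee survives when recovery times are small on average.

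Delayed feedback suggests that it should. With arbitrary delays of total length $D$, regret $O(\sqrt{kT}+\sqrt{D\log k})$ is attainable without advance knowledge of the delays [9]; see also [7]. A bounded average delay is therefore as benign as a bounded maximum delay.

We prove that blinding behaves differently. Suppose that a switch on round $t$ blinds the player for $m_t$ rounds, or until another switch restarts the blinding. Suppose also that $\frac1T\sum_t m_t^p\le\mu^p$, where $p>0$ and $\mu\ge2$ are known. For $T\ge k\mu$, we show that the minimax regret is

$$\widetilde\Theta\Big(T\,\big(k\mu/T\big)^{\gamma}\Big),\qquad \gamma=\min\Big\{\frac p{p+1},\ \frac{p+1}{2p+3}\Big\}.\tag{1}$$

A bounded mean gives $T^{3/5}$ and a bounded second moment gives $T^{4/7}$. We also analyze the game in which $m_t$ is announced after every round. For fixed $k$ and $\mu$, the minimax rates are as follows, up to logarithmic factors.

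| Moment bounded | Durations hidden | Durations announced |
|---|---|---|
| $0<p\le\frac{\sqrt5-1}2$ | $T^{1/(p+1)}$ | $T^{1/(p+1)}$ |
| $\frac{\sqrt5-1}2<p<1$ | $T^{(p+2)/(2p+3)}$ | $T^{1/(p+1)}$ |
| $1\le p<\infty$ | $T^{(p+2)/(2p+3)}$ | $T^{1/2}$ |

The exponent $3/5$ has a short informal explanation. Hiding a round from every player who switched during the preceding $h$ rounds takes a total duration of about $h^2$. The adversary can therefore hide a fraction $h^{-2}$ of the rounds, and it puts the entire advantage of the best arm there. A player who stays on one arm long enough sees these rounds but cannot recognize them, since they differ from the rest only in what an earlier switch would have done. Under suitable noise, each long stay is worth one sample of an effect of size $h^{-2}$. There are at most $T/h$ long stays, and detection requires about $h^4$. Taking $h\approx T^{1/5}$ forces regret $T/h^2\approx T^{3/5}$.

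The noise we use is the multi-scale random walk of Dekel, Ding, Koren and Peres [2], with the variance scaling used by Gan [5]. The new part of the lower bound is the way durations conceal the advantage. The matching algorithm switches just *after* an observation, and uses the resulting blinding to decide whether that observation should count.

Section 2 defines the game and Section 3 proves the lower bound. Section 4 gives the algorithm, Section 5 treats announced durations, and Section 6 discusses related models and open problems.

## 2 Problem Setting

Fix $k\ge2$, $p>0$, $\mu\ge2$ and $T\ge k\mu$, all known to the player. An *instance* consists of loss vectors $\ell_1,\dots,\ell_T\in[0,1]^k$ and positive integer *durations* $m_1,\dots,m_T$. It is *admissible* if

$$\sum_{t=1}^T m_t^p\le\mu^pT .$$

The game is shown in Figure 1. The blinded bandit of [3] is the case $m_t\equiv1$.

> The adversary secretly fixes an admissible instance. For $t=1,\dots,T$:
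>
> 1. The player chooses $x_t\in[k]$ and incurs $\ell_t(x_t)$. Round $t$ is a *switch* if $t=1$ or $x_t\ne x_{t-1}$.
> 2. Let $s\le t$ be the latest switch. If $t\ge s+m_s$, the player sees $\ell_t(x_t)$. Otherwise it sees a blank.

*Figure 1: The blinded bandit with variable durations.*

The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\ell_t(x_t)-\min_{i\in[k]}\sum_{t=1}^T\ell_t(i).$$

The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. We often use Markov's inequality in the form

$$\#\{t\le T: m_t\ge r\}\le T(\mu/r)^p.\tag{2}$$

## 3 Lower Bound

**Theorem 1.** *Let $k\ge2$, $p>0$, $\mu\ge2$ and $T\ge k\mu$, and let $\gamma$ be as in (1). For every player there is an admissible instance on which*

$$R(T)\ \ge\ \frac{c\,T}{\log T}\Big(\frac{k\mu}T\Big)^{\gamma}.$$

*This holds even if the player is told $m_s$ whenever it switches on round $s$.*

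We construct random instances whose distribution does not depend on the player. By conditioning on the player's coins, we may assume that it is deterministic. The first term in the definition of $\gamma$ comes from a simple construction.

**Lemma 1.** *Even if the durations are known in advance, every player has regret at least $cT(k\mu/T)^{p/(p+1)}\ge ck\mu$ on some admissible instance.*

*Proof.* Let
$$a=\big((1-2^{-p})\mu^pT/k\big)^{1/(p+1)},\qquad h=\max\{1,\lfloor a\rfloor\},\qquad \tau=\lceil kh/8\rceil .$$
Then $\tau\le kh\le T$. Set $m_t=\min\{h,\tau+1-t\}$ for $t\le\tau$, and $m_t=1$ afterwards. This is admissible: either $h=1$, or $\sum_tm_t^p\le ka^{p+1}+T\le\mu^pT$.

During the first $\tau$ rounds, a uniformly random arm $\chi$ has loss $0$ and all others have loss $1$. All later losses are $0$.

Consider a reference run in which every loss is $1$. Observing an arm during the first $\tau$ rounds requires more than $h$ consecutive plays of it. Hence at most $(\tau-1)/h\le k/8$ arms are observed before round $\tau$. Unless $\chi$ is among them, the first $\tau$ actions agree with those of the reference run. The expected number of these actions that equal $\chi$ is thus at most $\tau/k+\tau/8\le5\tau/8$. The expected regret is at least $3\tau/8\ge 3ka/128$, which is the claimed bound. □

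We now give the main construction. Set
$$b=\lfloor\mu/2\rfloor,\qquad N=\lfloor T/b\rfloor,\qquad d=1+\lfloor\log_2N\rfloor,$$
$$h=\max\Big\{16,\ \big\lceil(2^{16}d^2N/k)^{1/(2p+3)}\big\rceil\Big\},\qquad \delta=\frac{\min\{1,2^p-1\}}{2h^{p+1}} .$$
Divide the first $bN$ rounds into $N$ *epochs* of length $b$. Any remaining rounds have zero losses and unit durations. Draw the following independently: a uniform arm $\chi$ and, for each $u\in[N]$,
$$Z_u\sim\text{Bernoulli}(\delta),\qquad U_u\sim\text{Uniform}[0,1],\qquad \xi_u\sim\mathcal N\big(0,\tfrac1{128d}\big).$$

**Durations.** Let
$$e(u)=\max\big(\{u\}\cup\{v\in[N]: u<v<u+h,\ Z_v=1\}\big).$$
A switch on round $s$ of epoch $u$ blinds the player through the end of epoch $e(u)$; that is, $m_s=b\,e(u)-s+1$.

Put $S=\sum_uZ_u$. Every duration is at most $hb$, and at most $Shb$ durations exceed $b$. On the event $\mathcal E=\{S\le2\delta N\}$ the instance is therefore admissible:
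$$\sum_tm_t^p\le Tb^p+2\delta N(hb)^{p+1}\le T(2b)^p\le T\mu^p .$$

**Losses.** Let $u^-$ be $u$ with its lowest nonzero binary digit cleared. Following [2], define $W_0=0$ and $W_u=W_{u^-}+\xi_u$. We need two properties of this walk.

- Each $W_u$ is a sum of at most $d$ increments, so Chebyshev's inequality gives $\mathbb P(|W_u|\le1/8)\ge1/2$.
- Each integer lies in at most $d$ of the intervals $(u^-,u]$, because there are at most $d$ possible lengths and intervals of equal length are disjoint.

Let $\varphi(w)$ be $\frac12+w$ clipped to $[\frac14,\frac34]$, and let $g(w)=(\varphi(w)-\varphi(w-\delta/4))/\delta$. Then $0\le g\le\frac14$, and $g(w)=\frac14$ when $|w|\le\frac18$. Throughout epoch $u$, the losses are
$$\ell_t(i)=\mathbf 1\{U_u\le\varphi(W_u)\}\quad(i\ne\chi),\qquad \ell_t(\chi)=\mathbf 1\{U_u\le\varphi(W_u)-Z_ug(W_u)\}.$$
The advantage of $\chi$ in epoch $u$ is
$$G_u=Z_u\,\mathbf 1\{\varphi(W_u)-g(W_u)<U_u\le\varphi(W_u)\}.$$
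It satisfies $0\le G_u\le Z_u$ and $\mathbb EG_u\ge\delta/8$.

**Auxiliary games.** Let $\bar x_u$ be the arm played on the first round of epoch $u$. A switch blinds the player for at least the rest of its epoch, so only $\bar x_u$ can be observed in epoch $u$.

Call $u$ *quiet* if the latest switch at or before its first round lies in an epoch numbered at most $u-h$. For $i\in[k]$ let
$$I^i_u=\mathbf 1\{u\text{ is quiet and }\bar x_u=i\},$$
and set $I^i_0=0$ and $I^0_u=0$.

For $i\in\{0,\dots,k\}$, *auxiliary game $i$* has the durations defined above. However, whenever the player would see a loss in epoch $u$, it is shown
$$\mathbf 1\{U_u\le\varphi(Y_u)\},\qquad\text{where } Y_u=W_u-\tfrac\delta4I^i_u .$$
Write $\mathbb E_i$ for expectation in this game and $Q_i$ for the law of $(Z,U,Y)$. The actions are the same function of $(Z,U,Y)$ in all the auxiliary games.

Let $n_u^i$ be the number of rounds of epoch $u$ with $x_t\ne i$, and define
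$$X_i=\sum_u(1-I^i_u)\,G_u\,n^i_u .$$
Then $0\le X_i\le bS$. Moreover, $X_i$ is the same function of $(Z,U,Y)$ in games $0$ and $i$, since in both games $W_u=Y_u$ whenever $I_u^i=0$.

**Lemma 2.** *Conditioned on $\chi=i$, the expected regret in the real game is at least $\mathbb E_iX_i$.*

*Proof.* The realized regret is $\sum_uG_un_u^i\ge X_i$. It suffices to couple the real game with auxiliary game $i$ so that they share $W$, all actions, and the pair $(Z_v,U_v)$ for every $v$ with $I_v^i=0$.

Fix $W$ and generate the other variables only when they are needed. Generate $Z_v$ at the first switch in epochs $v-h+1,\dots,v-1$. If there is no such switch, generate it just after $\bar x_v$ is chosen. Always generate $U_v$ just after $\bar x_v$ is chosen. Use the same values in both games, except when $I^i_v=1$.

If $I^i_v=1$, there was no switch in epochs $v-h+1,\dots,v-1$. Thus $Z_v$ is fresh, and it affects no duration that the player ever encounters. The real loss of arm $i$ is then a Bernoulli variable with mean
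$$\varphi(W_v)-\delta g(W_v)=\varphi(Y_v).$$
We can therefore couple the two copies of $(Z_v,U_v)$ so that the player sees the same bit.

If $I_v^i=0$, then $\bar x_v\ne i$ or $v$ is not quiet. In an epoch that is not quiet, the player sees a loss only if $Z_v=0$. In either case, any bit shown equals $\mathbf 1\{U_v\le\varphi(W_v)\}$ in both games.

By induction, the feedback and the actions agree throughout. □

The next lemma adapts the information bound of [2]. Here only long stays contribute information, however often the player switches.

**Lemma 3.** $\frac1k\sum_{i=1}^k\mathrm{TV}(Q_0,Q_i)\le\frac1{128}$.

*Proof.* The law of $(Z,U)$ is the same in all the auxiliary games. Given $(Z,U,Y_1,\dots,Y_{u-1})$, the indicators $I^i_1,\dots,I^i_u$ are determined. In game $i$, the variable $Y_u$ is then Gaussian with variance $1/(128d)$ and mean $Y_{u^-}-\frac\delta4(I^i_u-I^i_{u^-})$, where $Y_0=0$. By the chain rule,
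$$\mathrm{KL}(Q_0\|Q_i)=4\delta^2d\;\mathbb E_0\#\{u:I^i_u\ne I^i_{u^-}\}.$$

Let $K_i$ be the number of maximal runs of ones in $I^i$. This sequence changes value at most $2K_i$ times, and each change lies in at most $d$ intervals $(u^-,u]$. Hence $\mathrm{KL}(Q_0\|Q_i)\le8\delta^2d^2\,\mathbb E_0K_i$.

A run can start at epoch $v$ only if the latest switch before $v$ lies in epoch $v-h$ exactly. The starting epochs of runs, over all $i$, therefore exceed $h$ and are at least $h$ apart. Thus $\sum_iK_i\le N/h$, and
$$\frac1k\sum_i\mathrm{KL}(Q_0\|Q_i)\le\frac{8d^2N}{kh^{2p+3}}\le2^{-13}.$$
Pinsker's and Jensen's inequalities finish the proof. □

**Lemma 4.** $\frac1k\sum_{i=1}^k\mathbb E_0X_i\ge b\delta N/32$.

*Proof.* Let $B_u$ indicate that epoch $u$ is quiet and contains a switch. Such epochs exceed $h$ and are at least $h$ apart, so $\sum_uB_u\le N/h$. Also,
$$\sum_i(1-I^i_u)n^i_u\ge b(k-1)-bB_u .$$

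In game $0$, changing $Z_u$ can affect the play only after a switch in epochs $u-h+1,\dots,u-1$, and such a switch forces $B_u=0$. So $B_u$ is independent of $Z_u$, which gives $\mathbb E_0[G_uB_u]\le\delta\,\mathbb E_0B_u$. Consequently,
$$\frac1k\sum_i\mathbb E_0X_i\ \ge\ b\delta N\Big(\frac{k-1}{8k}-\frac1{kh}\Big)\ \ge\ \frac{b\delta N}{32}.\qquad\square$$

*Proof of Theorem 1.* Put $\lambda=\delta N$. We have $\mathbb E[S\mathbf 1_{\mathcal E^c}]\le2\,\mathbb E|S-\lambda|\le2\sqrt\lambda$. The realized regret and each $X_i$ lie in $[0,bS]$, so restricting any of them to $\mathcal E$ lowers its mean by at most $2b\sqrt\lambda$. On $\mathcal E$ we have $X_i\le2b\lambda$. Lemmas 2–4 now give
$$\begin{aligned}
\mathbb E[\text{regret}\cdot\mathbf 1_{\mathcal E}]
&\ge\frac1k\sum_i\mathbb E_i[X_i\mathbf 1_{\mathcal E}]-2b\sqrt\lambda\\
&\ge\frac1k\sum_i\mathbb E_0[X_i\mathbf 1_{\mathcal E}]-\frac{b\lambda}{64}-2b\sqrt\lambda
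\ \ge\ \frac{b\lambda}{64}-4b\sqrt\lambda .
\end{aligned}$$

If $\lambda\ge2^{18}$, some admissible instance has regret at least $b\lambda/128$. If $\lambda<2^{18}$, Lemma 1 supplies an instance with regret at least $cb\lambda$.

Finally, $bN\ge T/2$ and $h\le C(d^2T/(k\mu))^{1/(2p+3)}$, so
$$b\lambda\ge\frac{cT}d\Big(\frac{k\mu}T\Big)^{(p+1)/(2p+3)}.$$
Taking the larger of this bound and that of Lemma 1 proves the theorem. □

## 4 Algorithm

**Theorem 2.** *Let $k\ge2$, $p>0$, $\mu\ge2$ and $T\ge k\mu$. Given these parameters, Algorithm 1 with the probes of Algorithm 2 guarantees, on every admissible instance,*
$$R(T)\le C\,T\,(k\mu/T)^\gamma\log^2T .$$

For the analysis, extend the game past round $T$ with zero losses and unit durations.

The algorithm collects information through subroutines called *probes*. A probe has a length $A\ge2$ and an offset $o<A$. It is started on a round $n$ with an ordered pair of distinct arms $(x,y)$, and it plays only these arms on rounds $n,\dots,n+A-1$. Its *target* is the round $t=n+o$, and it returns $\zeta\,\ell_t(x)$ for some coefficient $\zeta\in[0,2]$. We require that $\zeta$, and the set of rounds on which the first arm of the pair is played, depend only on $n$, the durations, and the probe's fresh coins.

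Consider $J$ probes with lengths $A_j$ and offsets $o_j$. Let $w_j(t)$ be the mean of $\zeta$ when probe $j$ has target $t$, with $w_j(t)=0$ for $t\le o_j$. We require $\sum_jw_j(t)\le1$, and we define
$$L=\max_jA_j,\qquad \beta=\sum_{t\le T}\Big(1-\sum_jw_j(t)\Big),\qquad V=\sum_{t\le T}\sum_jA_jw_j(t).$$

We want a regret bound in terms of $V$, which can be much smaller than $LT$. The obstacle is that long probes occupy a substantial share of the time, and the player's distribution is frozen while they run. We compensate on the rounds between probes by adding a weighted sum of recent updates to the distribution. The closest earlier idea is Gan's use of detours [5], which also alters the play to cancel correlations caused by blocking, in an algorithm that also samples pairs of arms. Our updates are mirror descent steps with the log-barrier [4, 8], whose divergence is
$$D(v,q)=\sum_i\Big(\frac{v(i)}{q(i)}-1-\log\frac{v(i)}{q(i)}\Big).$$

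Set $\alpha_j=1/(8JA_j)$ for $j\in[J]$, and set $\alpha_0=1-\sum_{j\ge1}\alpha_j\ge7/8$ and $A_0=1$. Let $\Lambda$ equal $A_j$ with probability $\alpha_j$, and put $\nu=1/\mathbb E\Lambda\ge8/9$. Let $\nu_n$ be the probability that the partial sums of independent copies of $\Lambda$ hit $n$, with $\nu_0=1$. The correction weights are
$$\pi_n=\frac1{\alpha_0}\Big(\frac1\nu-\frac1{\nu_n}\Big).$$

> **Algorithm 1: Corrected probing** (learning rate $0<\eta\le1/(288JL)$)
>
> Let $q_1$ be uniform. Keep $q_t=q_{t-1}$ unless it is updated below. Write $\Delta_t=q_t-q_{t-1}$, with $\Delta_1=0$.
>
> Let the first *decision round* be $n\ge1$ with probability $\nu\,\mathbb P(\Lambda\ge n)$. Before it, play uniformly random arms.
>
> On a decision round $n$, draw $j\sim\alpha$ independently. The next decision round is $n+A_j$.
>
> - If $j=0$, draw $x_n$ from $q_n+\sum_{s\le n}\pi_{n-s}\Delta_s$.
> - If $j\ge1$, draw $x,y\sim q_n$ independently. If $x=y$, play $x$ for $A_j$ rounds. Otherwise run probe $j$ on $(x,y)$ and set
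> $$\hat\ell=\frac{\zeta\,\ell_{n+o_j}(x)}{\nu\alpha_j\,q_n(x)(1-q_n(x))}\,\mathbf e_x,\qquad q_{n+A_j}=\operatorname*{argmin}_{q\in\text{simplex}}\big\{\eta\langle q,\hat\ell\rangle+D(q,q_n)\big\}.$$

We first analyze the schedule and a single update.

**Lemma 5.** *Every round is a decision round with probability $\nu$. Moreover, $\sum_{n\ge1}|\nu_n-\nu_{n-1}|\le1/7$ and $|\pi_n|\le e^{-n/L}$.*

*Proof.* Conditioning on the last partial sum not exceeding $n$ gives
$$\sum_{i=0}^n\nu_{n-i}\,\mathbb P(\Lambda>i)=1 .$$
This implies the first claim. It also gives the power series identity
$$(1-z)\sum_{n\ge0}\nu_nz^n=\frac1{1+F(z)},\qquad F(z)=\sum_{i\ge1}\mathbb P(\Lambda>i)z^i .$$
The polynomial $F$ has nonnegative coefficients and degree less than $L$, and $F(1)=\mathbb E\Lambda-1\le1/8$. Expanding $1/(1+F)$ as a geometric series shows that, for $z\ge0$ with $F(z)<1$,
$$\sum_{n\ge1}|\nu_n-\nu_{n-1}|z^n\le\frac{F(z)}{1-F(z)} .$$

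At $z=1$ the right side is at most $1/7$. Hence $\nu_n\ge6/7$, and $\nu_n\to1/(1+F(1))=\nu$. At $z=e^{1/L}$ the right side is at most $e/(8-e)<2/3$, so $|\nu_n-\nu|\le\frac23e^{-n/L}$. The bound on $\pi_n$ follows from $\alpha_0\nu\nu_n\ge\frac78\cdot\frac89\cdot\frac67=\frac23$. □

**Lemma 6.** *Let $q'$ be the update of $q$ with $\hat\ell=z\mathbf e_x$, where $z\ge0$. Suppose that $a=\eta z\,q(x)(1-q(x))\le1/8$. Then $|q'(i)-q(i)|\le4a\,q'(i)$ for all $i$, and every positive distribution $v$ satisfies*
$$\eta\langle q-v,\hat\ell\rangle\le D(v,q)-D(v,q')+8a^2 .$$

*Proof.* The optimality conditions give
$$\theta_i:=\frac{q(i)}{q'(i)}-1=\eta\,q(i)\big(\hat\ell(i)-\psi\big)$$
for a multiplier $\psi$, which lies in $[0,z]$ because $q$ and $q'$ both sum to one. By Cauchy–Schwarz, $\sum_iq(i)\theta_i\ge0$, so $\psi\le z\,q(x)^2/\sum_iq(i)^2$. For $i\ne x$ it follows that
$$0\le-\theta_i\le\eta z\min\{q(i),q(x)\}\le2a .$$
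Summing $q'(i)-q(i)=-q(i)\theta_i/(1+\theta_i)$ over $i\ne x$, we find that $\omega=q(x)-q'(x)$ satisfies $0\le\omega\le\frac{8a}3(1-q(x))$.

If $q(x)\le1/2$, then $\theta_x\le\eta z\,q(x)\le2a$, and so $\omega\le2a\,q(x)$. If $q(x)>1/2$, then
$$\theta_x=\frac{\omega}{q(x)-\omega}\le\frac{8a/3}{1-8a/3}\le4a .$$
In both cases $|\theta_i|\le4a$ for all $i$, and $\omega\le8a\,q(x)(1-q(x))$. Thus $\eta\langle q-q',\hat\ell\rangle=\eta z\omega\le8a^2$. Adding the three-point identity $\eta\langle q'-v,\hat\ell\rangle=D(v,q)-D(v,q')-D(q',q)$ completes the proof. □

An update following probe $j$ has
$$a\le\frac{\eta\zeta}{\nu\alpha_j}\le18\eta JA_j\le\frac{A_j}{16L},\tag{3}$$
so Lemma 6 always applies. Define
$$\bar q_t=\mathbb E[q_t\mid t\text{ is a decision round}].$$
The loss estimates evaluate this distribution, because probes start only on decision rounds. The next lemma shows that the correction makes it the distribution of the actual play as well.

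**Lemma 7.** *The vector used when $j=0$ is a probability distribution. The law of $x_t$ is exactly $\bar q_t$, and $\|\bar q_t-\bar q_{t-1}\|_1\le11\eta J$.*

*Proof.* The vector sums to one, since each $\Delta_s$ sums to zero. To see that it is nonnegative, fix a decision round $n$ and a probe of length $A$ that ended on round $s-1<n$. Lemma 6 and (3), applied to this update and to the later ones, give
$$|\Delta_s(i)|\le\frac A{4L}\,q_s(i)\le\frac A{4L}\,e^{(n-s)/(4L)}q_n(i).$$
By Lemma 5 and $A\le L$,
$$|\pi_{n-s}\Delta_s(i)|\le\frac{q_n(i)}{4L}\,A\,e^{-(n-s)/(2L)}\le\frac{\sqrt e\,q_n(i)}{4L}\sum_{r=s-A}^{s-1}e^{-(n-r)/(2L)} .$$
Probes occupy disjoint intervals, and $\sum_{r\ge1}e^{-r/(2L)}\le2L$. The total correction to coordinate $i$ is therefore at most $\frac{\sqrt e}2q_n(i)<q_n(i)$ in absolute value.

Next, $\Delta_s$ vanishes unless $s$ is a decision round. Given that it is, and given the past, a round $t\ge s$ is a decision round with probability $\nu_{t-s}$. Hence
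$$\bar q_t=q_1+\sum_{s\le t}\frac{\nu_{t-s}}\nu\,\mathbb E\Delta_s.\tag{4}$$

During a probe, the choice between the first and second arm is independent of their identities, and each has law $q_t$. This also covers the case $x=y$, where the choice is immaterial. The correction is used only on decision rounds with $j=0$. So the law of $x_t$ is
$$\mathbb Eq_t+\sum_{s\le t}\alpha_0\nu_{t-s}\pi_{t-s}\,\mathbb E\Delta_s .$$
This equals (4), because $1+\alpha_0\nu_n\pi_n=\nu_n/\nu$.

Finally, Lemma 6 and (3) give $\mathbb E\|\Delta_s\|_1\le\sum_{j\ge1}\nu\alpha_j\cdot\frac{8\eta}{\nu\alpha_j}=8\eta J$. Taking differences in (4) and using Lemma 5,
$$\|\bar q_t-\bar q_{t-1}\|_1\le\tfrac98\big(1+\tfrac17\big)\,8\eta J\le11\eta J.\qquad\square$$

**Lemma 8.** *Algorithm 1 satisfies*
$$R(T)\le1+\beta+\frac{k\log T}\eta+155\,\eta JV .$$
*In particular, suppose that for some $\varepsilon\in(0,1]$,*
$$J\le C\log T,\qquad\beta\le CJ\varepsilon T,\qquad kL\le C\varepsilon T,\qquad kV\le CJ\varepsilon^2T^2.\tag{5}$$
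*Then $\eta=\min\{1/(288JL),\,k/(J\varepsilon T)\}$ gives $R(T)\le C\varepsilon T\log^2T$.*

*Proof.* Let $i$ be the best arm and let $v=(1-1/T)\mathbf e_i+q_1/T$, so that $D(v,q_1)\le k\log T$. Given the past, and given that index $j\ge1$ is drawn on decision round $t-o_j$, the mean of $\hat\ell$ is $w_j(t)\ell_t/(\nu\alpha_j)$. Here we set $\hat\ell=0$ when $x=y$. Summing Lemma 6 over all updates and taking expectations gives
$$\sum_{t\le T}\sum_{j:\,o_j<t}w_j(t)\langle\bar q_{t-o_j}-v,\ell_t\rangle\le\frac{k\log T}\eta+8\eta\sum_{t\le T}\sum_j\frac{2w_j(t)}{\nu\alpha_j}\le\frac{k\log T}\eta+144\,\eta JV,$$
where we used $\zeta^2\le2\zeta$.

By Lemma 7, replacing $\bar q_{t-o_j}$ with $\bar q_t$ costs at most $11\eta JV$. Raising the total weight of each round to one costs at most $\beta$. Replacing $v$ with $\mathbf e_i$ costs at most $1$. The left side is then $R(T)$, again by Lemma 7. The second claim follows by substitution. □

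It remains to design the probes. Let $\varepsilon=(k\mu/T)^\gamma$. Set $r_0=0$ and $r_j=2^{j-1}\lceil\mu\rceil$, and let $J\ge1$ be the least index with $r_J\ge\mu\varepsilon^{-1/p}$. Then $J\le C\log T$, and
$$\mu\le r_j\le2\mu\varepsilon^{-1/p}\qquad(j\in[J]).\tag{6}$$

Say that round $t$ has *class* $j$ if $r_{j-1}<m_{t+1}\le r_j$. The player can test this by switching just after it observes round $t$. Let $\rho_j=r_j+2$, and let $H_j$ be the least multiple of $\rho_j$ that is at least $(\rho_j\mu^p/\varepsilon)^{1/(p+1)}$.

> **Algorithm 2: Probe $j$ with target $t$** (write $r,\rho,H$ for $r_j,\rho_j,H_j$)
>
> The probe occupies rounds $t-3H,\dots,t+r+1$.
>
> 1. Draw an integer $s_0$ uniformly from $(t-3H,\,t-2H]$. Play $y$ before $s_0$, and play $x$ on rounds $s_0,\dots,t-H-1$.
> 2. Split rounds $t-H,\dots,t-1$ into blocks of length $\rho$. On the first round of a block, play $y$ if this probe has not yet seen a loss of $x$. On all other rounds of the blocks, play $x$.
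> 3. Play $x$ on round $t$.
> 4. Play $y$ on rounds $t+1,\dots,t+r+1$. This reveals whether $t$ has class $j$.
>
> Set $\zeta=1$ if $t$ has class $j$ and $\ell_t(x)$ was seen. Otherwise set $\zeta=0$.

These procedures satisfy the definition of a probe, and $\sum_jw_j(t)\le1$ because the classes are disjoint. The next lemma shows that rounds of class $j$ are expensive to hide from probe $j$.

**Lemma 9.** *For these probes, $\beta\le(J+1)\varepsilon T+L$.*

*Proof.* The rounds $t\le L$ contribute at most $L$. By (2), at most $\varepsilon T$ rounds have no class.

Fix $j$ and a round $t\in(L,T]$ of class $j$. Once the probe sees a loss of $x$, it does not switch again before round $t+1$, and so it sees $\ell_t(x)$. Thus $\zeta=0$ requires both
$$m_{s_0}\ge H\qquad\text{and}\qquad m_{t+1-i\rho}>r\ \text{ for all }i=1,\dots,H/\rho .$$
Call such a round $t$ *isolated* if the second condition holds. Every isolated round has $m_{t+1}\le r$. Hence two isolated rounds at distance at most $H$ cannot be congruent modulo $\rho$, and any $H$ consecutive rounds contain at most $\rho$ isolated ones.

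A given round $s$ is a possible value of $s_0$ for $H$ consecutive targets, each time with probability $1/H$. The contribution of class $j$ to $\beta$ is therefore at most
$$\frac\rho H\,\#\{s\le T:m_s\ge H\}\le\frac{\rho\mu^pT}{H^{p+1}}\le\varepsilon T.\qquad\square$$

*Proof of Theorem 2.* By (6),
$$A_j=3H_j+\rho_j\le C\,(r_j\mu^p/\varepsilon)^{1/(p+1)},\qquad\text{so}\qquad L\le C\mu\varepsilon^{-1/p}.$$
At most $T(2\mu/r_j)^p$ rounds have class $j$. This is trivial for $j=1$ and follows from (2) for $j\ge2$. Hence
$$V\le CT\mu\sum_j\Big(\frac{r_j}\mu\Big)^{\frac1{p+1}-p}\varepsilon^{-\frac1{p+1}}\le CJT\mu\,\max\big\{\varepsilon^{-1/(p+1)},\ \varepsilon^{1-1/p}\big\},$$
where each summand is bounded by its value at an endpoint of (6).

The definition of $\gamma$ gives
$$\frac{k\mu}T=\varepsilon^{1/\gamma}=\min\big\{\varepsilon^{2+1/(p+1)},\ \varepsilon^{1+1/p}\big\}.$$
Therefore $kL\le C\varepsilon T$ and $kV\le CJ\varepsilon^2T^2$. Together with Lemma 9 this verifies (5), and Lemma 8 completes the proof. □

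## 5 Announced Durations

Now suppose that $m_t$ is revealed at the end of every round $t$. The player still cannot foresee a long blinding. Compared with the player in Theorem 1, it additionally learns the durations of the switches it did not make.

**Theorem 3.** *Let $k\ge2$, $p>0$, $\mu\ge2$ and $T\ge k\mu$ be known. With announced durations, there is a player that guarantees, on every admissible instance,*
$$R(T)\le C\,T\,(k\mu/T)^{\min\{1/2,\ p/(p+1)\}}\log^2T .$$

*Proof.* Let $\varepsilon=(k\mu/T)^{\min\{1/2,\,p/(p+1)\}}$, and define $r_j$ and $J$ from this $\varepsilon$ as before.

Probe $j$ with target $t$ occupies rounds $t-r_j-1,\dots,t$. It draws $s_0$ uniformly from the window $\{t-r_j,\dots,t-1\}$, plays $y$ before $s_0$, and plays $x$ from $s_0$ on. It sees $\ell_t(x)$ with probability $f_j(t)$, the fraction of rounds $s$ in the window with $s+m_s\le t$. The player can now compute this probability.

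Redefine the class of $t$ as the least $j$ with $t>r_j+1$ and $f_j(t)\ge1/2$. Set $\zeta=1/f_j(t)$ if $t$ has class $j$ and the loss was seen, and $\zeta=0$ otherwise. Then $w_j(t)$ is the indicator that $t$ has class $j$.

If $f_j(t)<1/2$, more than $r_j/2$ rounds $s$ in the window have $m_s>t-s$. So more than $r_j/4$ of them have $m_s>r_j/4$. Each $s$ lies in at most $r_j$ windows, and (2) gives
$$\#\{r_j+1<t\le T:f_j(t)<1/2\}\le4T(4\mu/r_j)^p .$$
Taking $j=J$ yields $\beta\le L+C\varepsilon T$. Applying the bound at index $j-1$ shows that at most $CT(\mu/r_j)^p$ rounds have class $j$; for $j=1$ this is trivial. Hence
$$L\le C\mu\varepsilon^{-1/p},\qquad V\le CJT\mu\max\{1,\varepsilon^{1-1/p}\}.$$
Since $k\mu/T=\min\{\varepsilon^2,\varepsilon^{1+1/p}\}$, condition (5) holds and Lemma 8 applies. □

For $p\le1$, Lemma 1 matches this bound up to logarithmic factors. For $p\ge1$ and fixed $\mu$, so does the $\Omega(\sqrt{kT})$ lower bound for ordinary bandits [1]. This completes the table in Section 1.

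## 6 Discussion and Open Problems

Our results show how far the guarantee of [3] extends. If every duration is at most a known $M$, a single probe that switches $M$ rounds before its target gives regret $\widetilde O(\sqrt{kMT})$ by Lemma 8. Replacing the bound on the maximum by a bound on any finite moment raises the exponent of $T$. For $p\ge1$, the entire increase comes from not knowing what other switches would have done.

Knowledge of durations also plays a role in capacity-constrained learning with delays [6]. There the player can track only a few pending observations, and one of the algorithms draws heavy-tailed random waiting times, much as we draw probe lengths. In that model the player decides what to track separately from what to play. In ours, the actions themselves determine what is observed.

We assumed that a new switch replaces any blinding still in progress. One could instead require every blinding to run its full course. The two conventions agree when $t+m_t$ is nondecreasing, which holds in both of our constructions. Theorem 1 therefore holds under either convention. Under the second, Theorems 2 and 3 carry over to instances with this monotonicity, and we do not know the rate for arbitrary instances.

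Two further questions remain. First, suppose that the duration may depend on the arm being entered. The lower bound persists, but the retries in Algorithm 2 no longer preserve the distribution of play, and the exponent could be larger. Second, our algorithm is given $p$ and $\mu$. Can a single algorithm attain (1) for all $p$ and $\mu$ at once?

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[2] O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014. arXiv:1310.2997.

[3] O. Dekel, E. Hazan, and T. Koren. The blinded bandit: Learning with adaptive feedback. In *NIPS*, pages 1610–1618, 2014.

[4] D. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: Robustness of fast convergence. In *NIPS*, 2016.

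[5] C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

[6] A. Ryabchenko, I. Attias, and D. M. Roy. Capacity-constrained online learning with delays: Scheduling frameworks and regret trade-offs. arXiv:2503.19856, 2025.

[7] T. S. Thune, N. Cesa-Bianchi, and Y. Seldin. Nonstochastic multiarmed bandits with unrestricted delays. In *NeurIPS*, 2019. arXiv:1906.00670.

[8] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

[9] J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. In *AISTATS*, 2020. arXiv:1910.06054.
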